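\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Res}{Res}

\title{On the maximal number of Pareto eigenvalues\\ for pairs of higher-order tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ling, He and Qi bounded the number of Pareto eigenvalues of a pair $(\A,\B)$ of tensors of
order $m$ and dimension $n$ by $nm^{n-1}$. We determine the exact maximum for every odd
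$m\ge3$ and every $n\ge2$. We work with regular pairs, that is, pairs for which no principal
resultant vanishes identically; without such a condition the spectrum can be an interval.
First, we lower the bound to $nm^{n-1}-n+1$ when $\B$ is strictly copositive, and to
$nm^{n-1}-n+2$ in general. Then we prove that, for odd $m$, both numbers are attained on
nonempty open sets of pairs. Finally, we show that the parity of the order matters: for even
$m$ and strictly copositive $\B$ there are at most $nm^{n-1}-n^2/6$ Pareto eigenvalues.

\medskip\noindent
\textbf{Keywords.} Higher-order tensor, eigenvalue complementarity problem, Pareto eigenvalue,
resultant, sharp bound.
\end{abstract}

\section{Introduction}

The \emph{eigenvalue complementarity problem} (EiCP) for two matrices $A,B\in\R^{n\times n}$
asks for a real number $\lambda$ and a vector $x\ne0$ with $0\le x\perp(\lambda B-A)x\ge0$. It
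arises in equilibrium models with unilateral constraints \cite{See99}. Every face of the orthant
can contribute solutions, so there may be exponentially many eigenvalues, and it is natural to
ask for their largest possible number.

This question is difficult even for $B=I$, where the maximum $c_n$ is called the Pareto
capacity. Seeger \cite{See99} obtained $c_n\le n2^{n-1}$ by counting supports, and Seeger and
Vicente-P\'erez \cite{SV11} showed that $3(2^{n-1}-1)\le c_n\le n2^{n-1}-n+1$. The first values
are $c_1=1$, $c_2=3$, $c_3=9$ and $c_4=23$. The third is due to Baillon and Seeger and the
fourth to Adly; see \cite{Adly26} and the references there.

Ling, He and Qi \cite{LHQ16} extended the problem to tensors. For a real tensor
$\A=(a_{i_1\cdots i_m})$ of order $m\ge2$ and dimension $n$, put
\[
(\A x^{m-1})_i=\sum_{i_2,\dots,i_m=1}^n a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},
\qquad \A x^m=x^\top(\A x^{m-1}).
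\]
On the orthant, their \emph{tensor generalized eigenvalue complementarity problem} (TGEiCP) is
\begin{equation}\label{eq:P}
x\ne0,\qquad 0\le x\perp F(\lambda,x):=\lambda\B x^{m-1}-\A x^{m-1}\ge0 .
\end{equation}
The numbers $\lambda$ for which \eqref{eq:P} is solvable are the \emph{Pareto eigenvalues} of
$(\A,\B)$, and they form the Pareto spectrum $\sigma(\A,\B)$. The standing assumption of
\cite{LHQ16} is that $\B x^m\ne0$ on $\R^n_+\setminus\{0\}$. After changing the signs of $\B$
and $\lambda$ if necessary, this means that $\B$ is \emph{strictly copositive}, i.e.,
$\B x^m>0$ on that set. Their main counting result \cite[Theorem 4.1]{LHQ16} is
\begin{equation}\label{eq:old}
|\sigma(\A,\B)|\le nm^{n-1}.
\end{equation}
Fan, Nie and Zhou \cite[Theorem 3.3]{FNZ18} proved this estimate for the complex solutions of
the underlying equations, provided that the principal sub-tensors of $\B$ have nonzero
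resultants. In some related problems the complex count is known to be attained by real
solutions. This is so for the eigenvectors of symmetric tensors \cite{ASS17,Koz18} and for
polynomial complementarity problems \cite{HIST24}. We know of no earlier determination of the
best constant in \eqref{eq:old}, in all dimensions, for any order.

This paper makes three contributions. First, we isolate the regularity hypothesis that
\eqref{eq:old} needs, and we improve the bound to $nm^{n-1}-n+1$ for strictly copositive $\B$
and to $nm^{n-1}-n+2$ for arbitrary $\B$. Second, and this is our main result
(Theorem~\ref{thm:main}), we show that \emph{both numbers are the exact maxima for every odd
$m\ge3$ and every $n\ge2$}. Third, we prove that for even $m$ and strictly copositive $\B$ the
bound \eqref{eq:old} is too large by at least $n^2/6$. Hence the formula for odd orders does
not extend to even orders. The upper bounds adapt arguments known for matrices, which we credit
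where they are used. The main work lies in the construction of extremal pairs. Its general
method, which is to perturb a degenerate system on several scales, is classical in real
algebraic geometry; see, e.g., \cite{Stu94}, and \cite{ASS17} for perturbed products of linear
forms in tensor eigenproblems.

Section~\ref{sec:upper} contains the upper bounds that hold for all orders. In
Section~\ref{sec:aux} we construct an auxiliary system of forms, from which $\A$ will be
obtained. Section~\ref{sec:sharp} constructs $\B$ and proves the main theorem. Even orders are
treated in Section~\ref{sec:even}, and Section~\ref{sec:con} records what remains open.

\medskip\noindent
\textbf{Notation.} Throughout, $n\ge2$, $N=\{1,\dots,n\}$ and $d=m-1$. The unit vectors are
$e_1,\dots,e_n$, and $s_l=x_1+\dots+x_l$ with $s_0=0$. The support of $x$ is $\{i:x_i\ne0\}$.
For $J\subseteq N$, we write $x_J$ for the subvector and $\A_J$ for the principal sub-tensor
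indexed by $J$, and $F_J(\lambda,x_J)=\lambda\B_Jx_J^{m-1}-\A_Jx_J^{m-1}$. A form is a
homogeneous polynomial. As in \cite[Theorem 4.1]{LHQ16}, tensors need not be symmetric, so
every $n$-tuple of real forms of degree $d$ equals $\A x^{m-1}$ for some $\A$.

\section{Upper bounds for the number of Pareto eigenvalues}\label{sec:upper}

We first recall the resultant of $r$ forms of degree $d$ in $r$ variables. It is a polynomial
of degree $rd^{r-1}$ in their coefficients, and it vanishes exactly when the forms have a common
zero in $\mathbb C^r\setminus\{0\}$ \cite[Chapter 3]{CLO05}. For $\emptyset\ne J\subseteq N$
let $R_J(\lambda)=\Res F_J(\lambda,\cdot)$.

\begin{definition}
The pair $(\A,\B)$ is \emph{regular} if no $R_J$ is the zero polynomial.
\end{definition}

A pair is regular whenever $\Res(\B_Jx_J^{m-1})\ne0$ for all $J$. This holds for the unit
tensor, and therefore on an open dense set of pairs. The bound \eqref{eq:old} is stated in
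\cite{LHQ16} under the hypothesis that $\A x^{m-1}$ and $\B x^{m-1}$ have no common nonzero
complex zero, but its proof uses regularity. The stated hypothesis alone is not enough.

\begin{example}
Let $n=2$, $\A x^{m-1}=x_1^d\,(1,1)^\top$ and $\B x^{m-1}=(x_1^d+x_2^d)(1,1)^\top$. These maps
have no common nonzero zero, and $\B$ is strictly copositive. Yet every nonzero $x\ge0$ solves
\eqref{eq:P} with $\lambda=x_1^d/(x_1^d+x_2^d)$, so $\sigma(\A,\B)=[0,1]$.
\end{example}

Let $\sigma_J$ be the set of those $\lambda$ for which \eqref{eq:P} has a solution with support
$J$. Its elements are roots of $R_J$. For a regular pair we thus have
$|\sigma_J|\le|J|d^{|J|-1}$, and we call $J$ \emph{full} if equality holds. Since
$\sum_J|J|d^{|J|-1}=nm^{n-1}$, we get
\begin{equation}\label{eq:count}
|\sigma(\A,\B)|\le nm^{n-1}-|\{J\ne\emptyset: J\text{ is not full}\}|.
\end{equation}
Write $b_i=b_{i\cdots i}$ for the diagonal entries of $\B$, and put $\mu_i=a_{i\cdots i}/b_i$
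when $b_i\ne0$. The next lemma extends a sign rule known for matrices with $B=I$; see
\cite[Lemma 4.1 and Corollary 4.3]{Adly26}.

\begin{lemma}\label{lem:pair}
Let $(\A,\B)$ be regular, $i\ne j$ and $b_ib_j\ne0$. If $J=\{i,j\}$ is full, then
\[
b_ib_j\,F_j(\mu_i,e_i)\,F_i(\mu_j,e_j)<0 .
\]
\end{lemma}

\begin{proof}
Let $A_l(u)$ and $B_l(u)$ be the $l$-th components of $\A x^{m-1}$ and $\B x^{m-1}$ at
$x=e_i+ue_j$, and let $D=A_iB_j-A_jB_i$. By regularity, $A_i,A_j,B_i,B_j$ have no common zero.
Each $\lambda\in\sigma_J$ has an eigenvector $e_i+ue_j$ with $u>0$ and $D(u)=0$. Two different
eigenvalues cannot share $u$, since $u$ would then be such a common zero. Hence $D$ has $2d$
distinct positive roots.

Suppose that $D\equiv0$. Then $A_i(u)/B_i(u)$ is a root of $R_J$ whenever $B_i(u)\ne0$. This
rational function is therefore a constant $c$, so $A_i=cB_i$ and $A_j=cB_j$. An element of
$\sigma_J$ different from $c$ now gives a common zero of the four polynomials, which is
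impossible.

Thus $D$ has degree $2d$ and only positive roots, so its constant and leading coefficients have
a positive product. These coefficients are $b_iF_j(\mu_i,e_i)$ and $-b_jF_i(\mu_j,e_j)$.
\end{proof}

\begin{theorem}\label{thm:upper}
A regular pair of order $m\ge2$ has at most $nm^{n-1}-n+2$ Pareto eigenvalues. If the diagonal
entries of $\B$ are positive, in particular if $\B$ is strictly copositive, it has at most
$nm^{n-1}-n+1$.
\end{theorem}

\begin{proof}
If $\{i\}$ is full, then $b_i\ne0$ by regularity, and $F_j(\mu_i,e_i)\ge0$ for all $j$. Let
$n_+$ and $n_-$ be the numbers of full singletons with $b_i>0$ and $b_i<0$. By
Lemma~\ref{lem:pair}, the union of two full singletons of the same sign is not full. The number
of sets that are not full is therefore at least
\[
n-n_+-n_-+\binom{n_+}2+\binom{n_-}2 .
\]
As $\binom r2\ge r-1$, this is at least $n-2$, and at least $n-1$ if $n_-=0$. Now apply
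\eqref{eq:count}.
\end{proof}

\section{An auxiliary system of forms}\label{sec:aux}

In this section and the next, $m\ge3$ is odd, so $d$ is even. We repeatedly use the following
form of the implicit function theorem.

\begin{remark}\label{rem:ift}
Let $g_t$ be square systems of equations that converge to $g_0$ as $t\downarrow0$, in the $C^1$
sense near a zero $z_0$ of $g_0$ with nonsingular Jacobian. Then, for small $t>0$, the system
$g_t$ has a unique zero near $z_0$. This zero is nonsingular and tends to $z_0$. We shall obtain
$g_t$ from a given system by substituting new unknowns and dividing the equations by positive
factors. By the chain rule, the Jacobian of the given system then has full row rank at the
solution found. Strict inequalities that hold in the limit also hold for small $t$. All limits
of functions below are local $C^1$ limits.
\end{remark}

\begin{definition}
Let $Q=(Q_1,\dots,Q_n)$ be forms of degree $d$ on $\R^n$. Let $J\subseteq N$, $|J|\ge2$ and
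$k=\max J$. A \emph{$J$-point} of $Q$ is a vector $x\ge0$ with support $J$, taken up to positive
scaling, such that
\[
Q_l(x)=0\quad(l\in J\setminus\{k\}),\qquad Q_l(x)>0\quad(l<k,\ l\notin J),\qquad Q_k(x)<0,
\]
and such that the Jacobian of $(Q_l)_{l\in J\setminus\{k\}}$ with respect to $x_J$ has rank
$|J|-1$.
\end{definition}

By Remark~\ref{rem:ift}, $J$-points persist under small perturbations of $Q$. Our aim is a
system with $d^{|J|-1}$ of them for every $J$. Put
\[
\Phi(y,s)=\prod_{r=0}^{d-1}(y-rs),\qquad \psi(u)=\Phi((d-1)u,1).
\]
The roots of $\psi$ are simple and form the set $\Theta=\{0,\frac1{d-1},\dots,1\}$. Since $d$
is even,
\begin{equation}\label{eq:signs}
\partial_y\Phi(0,1)=-(d-1)!,\qquad \psi'(0)<0<\psi'(1),\qquad
\psi<0\ \text{ on }\ \bigl(0,\tfrac1{d-1}\bigr).
\end{equation}
Define finite subsets of the standard simplex by
\[
\Xi_1=\{e_1\},\qquad \Xi_j=\{(1-\theta)\xi+\theta e_j:\ \xi\in\Xi_{j-1},\ \theta\in\Theta\}.
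\]
For positive constants $C_{lk}$ and $\kappa_{lk}$, let
\[
H_l(x)=\sum_{k>l}C_{lk}\,\Phi(\kappa_{lk}x_k,\ x_l+\dots+x_{k-1}),\qquad l\in N .
\]
The form $H_l$ depends only on $x_l,\dots,x_n$. It vanishes when $x_{l+1}=\dots=x_n=0$, and
$H_l(e_k)=C_{lk}\kappa_{lk}^d>0$ for $k>l$.

\begin{lemma}\label{lem:H}
The constants can be chosen so that the following holds whenever $i<k$, $\xi\in\Xi_{k-1}$ and
$\xi_1=\dots=\xi_{i-1}=0$. The polynomial $w\mapsto H_i(\xi+we_k)$ has $d$ simple roots in
$(0,1/d)$ if $\xi\ne e_i$, and $d-1$ simple roots there if $\xi=e_i$. At each of these roots,
$H_l(\xi+we_k)>0$ for all $l<k$ with $l\ne i$.
\end{lemma}

\begin{proof}
For $l<k$ and $\xi\in\Xi_{k-1}$, the polynomial
\[
h(w)=H_l(\xi+we_k)=H_l(\xi)+C_{lk}\Phi(\kappa_{lk}w,\rho),\qquad \rho=\xi_l+\dots+\xi_{k-1},
\]
has degree $d$ and a positive leading coefficient. Let $j$ be the largest index in the support
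of $\xi$. By induction on $k$, we choose $C_{lk}$ and $\kappa_{lk}$ for $l<k$, together with
numbers $1/d=w_0>w_1>\dots>w_{k-1}>0$ depending on $k$, so that
\begin{itemize}
\item[(a)] if $j<l$, then $h$ is a positive multiple of $w^d$;
\item[(b)] if $j=l$, then $h$ has the root $0$ and $d-1$ simple roots in $(w_l,w_{l-1})$;
\item[(c)] if $j>l$, then $h$ has $d$ simple roots in $(w_l,w_{l-1})$.
\end{itemize}
In each case $h>0$ on $[w_{l-1},\infty)$, and in particular on $[1/d,\infty)$.

The value $H_l(\xi)$ involves only constants chosen at earlier stages. It is zero if $j\le l$.
If $j<l$, then also $\rho=0$, which gives (a). If $j>l$, then $H_l(\xi)>0$. Indeed, either
$\xi=e_j$, or $\xi$ is a positive multiple of $\xi'+we_j$ with $\xi'\in\Xi_{j-1}$ and
$w=\theta/(1-\theta)>1/d$, and then stage $j$ applies.

In the case $j>l$, the polynomial $y\mapsto H_l(\xi)+C_{lk}\Phi(y,\rho)$ has $d$ simple roots
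near $0,\rho,\dots,(d-1)\rho$ when $C_{lk}$ is large. The first of them is positive by
\eqref{eq:signs}. As $\Xi_{k-1}$ is finite, one value of $C_{lk}$ serves for all $\xi$. In the
case $j=l$ the roots are exactly $0,\rho,\dots,(d-1)\rho$. Now, for $l=1,\dots,k-1$ in turn,
take $\kappa_{lk}$ so large that the positive roots of all the polynomials $h$ lie below
$w_{l-1}$, and take $w_l>0$ below all these roots. This gives (b) and (c).

For $\xi$ as in the statement we have $j\ge i$, with equality only for $\xi=e_i$. So (b) and (c)
provide the required roots $w\in(w_i,w_{i-1})$. If $l>i$, then $w>w_{l-1}$ and $h(w)>0$. If
$l<i$, then (c) applies and $w<w_l$. Thus $w$ lies to the left of all $d$ roots of $h$, and
$h(w)>0$ because $d$ is even.
\end{proof}

Fix these constants, put $\alpha_l=m^{n-l}$, and define
\begin{equation}\label{eq:Q0}
Q^0_l(x)=\Phi((d-1)x_l,s_l)+\eps^{\alpha_l}H_l(x),\qquad l\in N .
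\end{equation}
The first term equals $s_l^d\psi(x_l/s_l)$ for $s_l\ne0$. It vanishes when $x_l=0$ or $x_l=s_l$.

\begin{lemma}\label{lem:Q0}
For small $\eps>0$, the system $Q^0$ has at least $d^{|J|-1}-1$ $J$-points for every $J$ with
$|J|\ge2$.
\end{lemma}

\begin{proof}
Let $i=\min J$, $k=\max J$ and $I=J\setminus\{i,k\}$. The points of the simplex with support $J$
are parametrized by the ratios $u_l=x_l/s_l\in(0,1)$, $l\in I\cup\{k\}$, through
\[
u_i=1,\qquad s_l=\prod_{j\in J,\,j>l}(1-u_j),\qquad x_l=u_ls_l\qquad(l\in J).
\]
Fix $\theta\in\Theta^I$. For $u_I=\theta$ these formulas give
$\bar x(u_k)=(1-u_k)\xi+u_ke_k$, where $\xi\in\Xi_{k-1}$ and $\xi_1=\dots=\xi_{i-1}=0$.
Moreover, $\xi=e_i$ if and only if all $\theta_l$ are zero.

For $l\in I$, in decreasing order, define integers
\[
\delta_l=\sum_{j\in I,\ j>l,\ \theta_j=1}\gamma_j,\qquad \gamma_l=\alpha_l-d\,\delta_l .
\]
Since $d\sum_{j>l}\alpha_j=\alpha_l-1$, induction gives $1\le\gamma_l\le\alpha_l$. Substitute
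$u_l=\theta_l+\eps^{\gamma_l}z_l$ for $l\in I$. As $\eps\to0$, we have $x\to\bar x(u_k)$ and
\[
\eps^{-\delta_l}s_l\ \to\ \bar s_l:=(1-u_k)
\prod_{\substack{j\in I,\ j>l\\ \theta_j<1}}(1-\theta_j)
\prod_{\substack{j\in I,\ j>l\\ \theta_j=1}}(-z_j).
\]
Hence the equations $\eps^{-\alpha_l}Q^0_l=0$, $l\in J\setminus\{k\}$, in the unknowns
$(u_k,z_I)$ converge to
\[
H_i(\bar x(u_k))=0,\qquad
\bar s_l^{\,d}\,\psi'(\theta_l)\,z_l+H_l(\bar x(u_k))=0\quad(l\in I).
\]
Take a root $w$ from Lemma~\ref{lem:H} and let $u_k=w/(1+w)$. This is a simple root of the first
equation, and $H_l(\bar x(u_k))>0$ for $l<k$, $l\ne i$. The other equations determine the $z_l$
in decreasing order of $l$. By \eqref{eq:signs}, $z_l>0$ if $\theta_l=0$ and $z_l<0$ if
$\theta_l=1$. In particular, $\bar s_l>0$ at every step. The Jacobian is triangular with nonzero
diagonal, so Remark~\ref{rem:ift} yields a solution for small $\eps>0$. The signs of the $z_l$
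ensure that $0<u_l<1$ for all $l\in I$, so this solution is positive on $J$.

For $l<k$ with $l\notin J$ we have $Q^0_l=\eps^{\alpha_l}H_l>0$ at this solution. Also
$Q^0_k\to\psi(u_k)<0$, because $0<u_k<1/d$. Thus we have found a $J$-point. Different choices of
$(\theta,w)$ give different limits of $(u_I,u_k)$, and there are
$d(d^{|I|}-1)+d-1=d^{|J|-1}-1$ choices.
\end{proof}

From now on $\eps$ is fixed. The missing $J$-points will be created by modifying one component
at a time. For $0\le k\le n$, call a system $Q$ \emph{$k$-complete} if
\begin{itemize}
\item $Q_l=Q^0_l$ for $l>k$, and $Q_l(e_j)>0$ whenever $l<j$;
\item for $|J|\ge2$, it has at least $d^{|J|-1}$ $J$-points if $\min J\le k$, and at least
$d^{|J|-1}-1$ otherwise.
\end{itemize}
By Lemma~\ref{lem:Q0}, the system $Q^0$ is $0$-complete.

\begin{lemma}\label{lem:complete}
Let $1\le k\le n$ and let $Q'$ be $(k-1)$-complete. Define
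\begin{equation}\label{eq:update}
Q_k=Q^0_k-t\,s_{k-1}^d+\eta\,x_k^d,\qquad Q_l=Q'_l\quad(l\ne k).
\end{equation}
For every sufficiently small $t>0$, and every $\eta>0$ sufficiently small in terms of $t$, the
system $Q$ is $k$-complete.
\end{lemma}

\begin{proof}
The values $Q_l(e_j)$ with $l<j$ are unchanged. The prescribed $J$-points of $Q'$ persist for
small $t$ and $\eta=0$, and then for small $\eta$. It remains to find one more $J$-point when
$\min J=k$. Here $s_{k-1}=0$, so $t$ plays no role. Let $j=\max J$ and substitute
\[
x_k=1,\qquad x_j=\eta z_j,\qquad x_l=\eta^dz_l\quad(k<l<j),
\]
where $z_l=0$ for $l\notin J$. Recall that $d\ge2$ and that $H_l$ does not involve $x_k$ for
$l>k$. As $\eta\to0$, we obtain
\begin{align*}
Q_l&\to Q_l(e_k)>0&&(l<k),\\
\eta^{-1}Q_k&\to1-(d-1)!\,\eps^{\alpha_k}C_{kj}\kappa_{kj}\,z_j,\\
\eta^{-d}Q_l&\to\psi'(0)z_l+\eps^{\alpha_l}H_l(e_j)z_j^d&&(k<l<j),\\
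\eta^{-1}Q_j&\to\psi'(0)z_j .
\end{align*}
The limits with indices in $J\setminus\{j\}$ form a triangular system with a nonsingular
positive zero. At this zero the limits with $l<j$, $l\notin J$, are positive, and the last limit
is negative. So Remark~\ref{rem:ift} gives a $J$-point. It tends to $e_k$ as $\eta\to0$, whereas
the persisting $J$-points tend to points with support $J$. Hence it is new.
\end{proof}

\section{Sharpness of the bounds for tensors of odd order}\label{sec:sharp}

Let $G(\lambda,x)$ be a $C^1$ map whose components are forms in $x$. A \emph{solution} of $G$ is
a pair $(\lambda,x)$ with $x\ne0$ and $0\le x\perp G(\lambda,x)\ge0$, where $x$ is taken up to
positive scaling. A solution with support $J$ is \emph{simple} if $G_l(\lambda,x)>0$ for all
$l\notin J$ and the Jacobian of $(G_l)_{l\in J}$ with respect to $(\lambda,x_J)$ has rank $|J|$.
The kernel of this Jacobian is then spanned by $(0,x_J)$. Hence the system becomes nonsingular
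once $x$ is normalized, and simple solutions persist under small perturbations.

We construct the extremal pair one variable at a time. Write $d=2q$. In the new equation, the
coefficient of $\lambda$ will be a square with $q$ double roots in the new variable. Each double
root splits into two roots at a distance proportional to $\lambda^{-1/2}$. We amplify this
splitting so that it adds a multiple of $\pm\sqrt\lambda$ to the old equations. The induction
hypothesis must therefore allow for such terms.

\begin{proposition}\label{prop:ind}
Let $1\le k\le n$ and let $T\subset\R$ be finite and nonempty. There exist a $k$-complete system
$Q$, forms $P_1,\dots,P_k$ of degree $d$ on $\R^k$, and numbers $\beta_1,\dots,\beta_k>0$ and
$a_1>\dots>a_k>0$, such that the maps with components
\begin{align*}
F_l(\lambda,x)&=\lambda P_l(x)+\beta_lQ_l(x_1,\dots,x_k,0,\dots,0),\\
F^\tau_l(\lambda,x)&=F_l(\lambda,x)+\tau a_l\sqrt\lambda\,s_k^d\qquad(\lambda>0),
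\end{align*}
$1\le l\le k$, have the following properties.
\begin{itemize}
\item[(i)] $F_l(\lambda,e_l)=\lambda+a_l^2$ for all $l$.
\item[(ii)] For every $\tau\in T$, the map $F^\tau$ has at least $\nu_k:=km^{k-1}-k$ simple
solutions with $\lambda>0$ whose supports have at least two elements.
\item[(iii)] If $\tau\in T$, $i\le k$, $\lambda>0$ and $\lambda+\tau a_i\sqrt\lambda+a_i^2=0$,
then $F^\tau_l(\lambda,e_i)>0$ for all $l\ne i$.
\item[(iv)] $F_l(-a_k^2,e_k)>0$ for $l<k$, and $F_l(-a_1^2,e_1)<0$ for $l>1$.
\item[(v)] There are $c_1,\dots,c_k>0$ with $\sum_lc_lx_lP_l(x)>0$ on $\R^k_+\setminus\{0\}$.
\end{itemize}
\end{proposition}

\begin{proof}
For $k=1$, apply Lemma~\ref{lem:complete} to $Q^0$. Then $Q_1(x_1,0,\dots,0)=\eta x_1^d$, and we
take $P_1=x_1^d$, $\beta_1=1$ and $a_1=\sqrt\eta$. All assertions hold, since $\nu_1=0$.

Let $k\ge2$. Fix $M>2+\max_{\tau\in T}|\tau|$ and put
\[
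T'=T\cup\{\tau\pm Mr^q:\ \tau\in T,\ r=1,\dots,q\}.
\]
Apply the induction hypothesis to $k-1$ and $T'$. Denote the resulting objects by $Q'$, $P'_l$,
$F'$, $\beta_l$, $a_l$ and $c_l$. Write $x=(x',x_k)$ and $s=s_{k-1}$. For $t>0$ and $\eta\ge0$,
define $Q$ by \eqref{eq:update} and set
\begin{gather*}
\Pi=\prod_{r=1}^q(x_k-rt^2s),\qquad \beta_k=t^{2d+3},\qquad a_k=\sqrt{\beta_k\eta},\\
P_k=\Pi^2,\qquad P_l=P'_l(x')+Ma_l\,t^{-2d-2}\,x_k^q\,\Pi\quad(l<k).
\end{gather*}
Since $Q^0_k(e_k)=0$ and $\Pi(e_k)=1$, property (i) holds. Note also that
$Q^0_k(x_1,\dots,x_k,0,\dots,0)$ is divisible by $x_k$. In Steps 1--3 we take $\eta=a_k=0$, fix
$\tau\in T$, and let $t\downarrow0$.

\smallskip\noindent
\emph{Step 1: solutions with $x_k=0$.} On $x_k=0$ we have $F^\tau_l=(F')^\tau_l$ for $l<k$, and
\begin{equation}\label{eq:absent}
F_k(\lambda,x)=t^{2d}s^d\bigl((q!)^2\lambda-t^4\bigr).
\end{equation}
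For fixed $\lambda>0$ and $s>0$, this is positive when $t$ is small. So the $\nu_{k-1}$
solutions of $(F')^\tau$ given by (ii) are simple solutions of $F^\tau$. Formula
\eqref{eq:absent} and the induction hypothesis also give (iii) for $i<k$, and the second half
of (iv).

\smallskip\noindent
\emph{Step 2: solutions with $x_k$ positive and small.} Let $\pi(y)=\prod_{j=1}^q(y-j)$ and fix
$r\in\{1,\dots,q\}$. Normalize $s=1$ and substitute
\[
x_k=t^2\Bigl(r+\frac{t^2v}{\pi'(r)}\Bigr).
\]
Then $t^{-d}x_k^q\to r^q$, $t^{-d-2}\Pi\to v$ and $t^{-1}Q_k\to-1$. Consequently
\[
t^{-2d-4}F^\tau_k\to\lambda v^2-1,\qquad
F^\tau_l\to(F')^\tau_l(\lambda,x')+Ma_lr^q\lambda v\quad(l<k).
\]
The first limit vanishes for $v=\pm\lambda^{-1/2}$, and its derivative in $v$ is nonzero there.
Eliminating $v$ turns the other limits into the components of $(F')^{\tau\pm Mr^q}$. By
Remark~\ref{rem:ift}, each simple solution of this map with $\lambda>0$ and support $J$ yields a
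simple solution of $F^\tau$ with $\lambda>0$ and support $J\cup\{k\}$.

For either sign, (ii) provides $\nu_{k-1}$ such solutions. For the minus sign we have
$\tau'=\tau-Mr^q<-2$. Hence, for every $i<k$, the function
\[
(F')^{\tau'}_i(\lambda,e_i)=\lambda+\tau'a_i\sqrt\lambda+a_i^2
\]
has two simple positive roots. By (iii), they give $2(k-1)$ further simple solutions of
$(F')^{\tau'}$. Summing over $r$, we obtain
\[
q\bigl(2\nu_{k-1}+2(k-1)\bigr)=d(k-1)m^{k-2}
\]
simple solutions of $F^\tau$. They are distinct, because the limits of
$(t^{-2}x_k,v,\lambda,x')$ are distinct.

\smallskip\noindent
\emph{Step 3: solutions with $\lambda$ small.} Substitute $\lambda=t^{2d+3}\mu$ with $\mu>0$.
For $l<k$ we have $\lambda P_l=O(t)$, and the term containing $\sqrt\lambda$ also tends to zero.
Therefore
\[
F^\tau_l\to\beta_lQ'_l(x)\quad(l<k),\qquad \beta_k^{-1}F^\tau_k\to\mu x_k^d+Q'_k(x).
\]
Let $x$ be a $J$-point of $Q'$ with $\max J=k$, and let $\mu=-Q'_k(x)/x_k^d$. Then $\mu>0$, and
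$(\mu,x)$ is a simple solution of the limit map. It yields a simple solution of $F^\tau$ with
$\lambda>0$ and support $J$. Since $\min J\le k-1$ and $Q'$ is $(k-1)$-complete, we obtain
\[
\sum_{\max J=k,\ |J|\ge2}d^{|J|-1}=m^{k-1}-1
\]
distinct solutions in this way.

The ratio $x_k/s$ is zero in Step 1. It is positive and tends to zero in Step 2, and it has a
positive limit in Step 3. So the three families are disjoint for small $t$. All their supports
have at least two elements, and their total size is
\[
\nu_{k-1}+d(k-1)m^{k-2}+m^{k-1}-1=\nu_k .
\]

\smallskip\noindent
\emph{Step 4: the choice of $t$ and $\eta$.} Fix $t$ so small that Steps 1--3 apply to every
$\tau\in T$ and that Lemma~\ref{lem:complete} applies. Now let $\eta>0$ be small. Then $Q$ is
$k$-complete and $0<a_k<a_{k-1}$. Only the last component of $F^\tau$ changes, namely by
$a_k^2x_k^d+\tau a_k\sqrt\lambda\,s_k^d$. This tends to zero with $\eta$, so the finitely many
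simple solutions and strict inequalities found above persist.

In (iii) with $i=k$, and in the first half of (iv), we have $\lambda=O(a_k^2)$. Hence the
quantities in question tend to $\beta_lQ'_l(e_k)>0$ as $\eta\to0$. This completes the proof of
(ii)--(iv).

It remains to prove (v). On the standard simplex of $\R^k$ we have $x_kP_k=x_k\Pi^2\ge0$. At
every zero of this function, $x_k^q\Pi=0$ and $x'\ne0$, so
\[
\sum_{l<k}c_lx_lP_l(x)=\sum_{l<k}c_lx_lP'_l(x')>0 .
\]
By compactness, $\sum_{l\le k}c_lx_lP_l$ is positive on the whole simplex when $c_k$ is large.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $m\ge3$ be odd and let $n\ge2$.
\begin{itemize}
\item[(1)] The maximum of $|\sigma(\A,\B)|$ over the regular pairs of order $m$ and dimension
$n$ with $\B$ strictly copositive is exactly $nm^{n-1}-n+1$.
\item[(2)] The maximum over all regular pairs of order $m$ and dimension $n$ is exactly
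$nm^{n-1}-n+2$.
\end{itemize}
Each maximum is attained on a nonempty open set of pairs.
\end{theorem}

\begin{proof}
The upper bounds are given by Theorem~\ref{thm:upper}. Apply Proposition~\ref{prop:ind} with
$k=n$ and $T=\{0\}$. By (i), (ii) and (iv), the map $F$ has $\nu_n$ simple solutions with
$\lambda>0$, and also the simple solution $(-a_n^2,e_n)$. Define tensors by
\[
(\B x^{m-1})_l=c_lP_l(x),\qquad(\A x^{m-1})_l=-c_l\beta_lQ_l(x).
\]
Then $\B$ is strictly copositive by (v), and \eqref{eq:P} has $\nu_n+1=nm^{n-1}-n+1$ simple
solutions.

For (2), choose $\omega$ with $a_n^2<\omega<a_1^2$ and put
$\widetilde F(\mu,x)=\mu F(-\omega,x)+P(x)$. This map also has the form in \eqref{eq:P}, and
\[
\widetilde F(\mu,x)=\mu F(\lambda,x)\qquad\text{for }\ \mu=\frac1{\lambda+\omega}.
\]
The $\nu_n+1$ solutions above have $\mu>0$, so they give simple solutions of $\widetilde F$. For
$\lambda=-a_1^2$ we have $\mu<0$, and (i) and (iv) show that $(\mu,e_1)$ is one more simple
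solution. Thus $\widetilde F$ has $nm^{n-1}-n+2$ simple solutions.

In both cases we still have to separate the eigenvalues. Suppose that two of the chosen
solutions are $(\lambda,y)$ and $(\lambda,z)$, with $y$ and $z$ not proportional. Take a form $h$
of degree $d$ with $h(y)=1$ and $h(z)=0$, and replace $\A x^{m-1}$ by
$\A x^{m-1}+\delta\,h(x)\,\B y^{m-1}$. For small $\delta\ne0$, all chosen solutions persist and
different eigenvalues remain different. The two solutions in question become $(\lambda+\delta,y)$
and $(\lambda,z)$. After finitely many such steps, all chosen eigenvalues are distinct.

This property holds in a neighborhood of the resulting pair, and so does strict copositivity in
case (1). The neighborhood meets the open dense set where $\Res(\B_Jx_J^{m-1})\ne0$ for all $J$.
Every pair in the intersection is regular and attains the upper bound.
\end{proof}

For third-order tensors of dimensions $2,3,4,5$, the maxima in (1) are $5,25,105,401$.

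The theorem also gives the sharp form of the bound $pm^{p-1}$ in \cite[Theorem 4.2]{LHQ16}. Let
$C\in\R^{p\times n}$ have rank $p\ge2$ and let $K=C^\top\R^p_+$. A \emph{$K$-eigenvalue} is a
number $\lambda$ such that $K\ni x\perp F(\lambda,x)\in K^*$ for some $x\ne0$, where
$K^*=\{w:Cw\ge0\}$ is the dual cone. As observed in \cite{LHQ16}, these numbers are the Pareto
eigenvalues of the $p$-dimensional \emph{reduced pair} defined by $CF(\lambda,C^\top y)$.

\begin{corollary}
Let $m\ge3$ be odd. Among the pairs that have a regular reduced pair and satisfy $\B x^m>0$ on
$K\setminus\{0\}$, the maximal number of $K$-eigenvalues is exactly $pm^{p-1}-p+1$.
\end{corollary}

\begin{proof}
The sign condition says that the second tensor of the reduced pair is strictly copositive.
Choose $L$ with $LC^\top=I_p$. Any $p$-dimensional map $G$ of the form in \eqref{eq:P} is the
reduction of $F(\lambda,x)=L^\top G(\lambda,Lx)$. Now apply Theorem~\ref{thm:main}(1).
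\end{proof}

\section{A smaller bound for tensors of even order}\label{sec:even}

In this section we show that Theorem~\ref{thm:main}(1) fails for every even order when $n\ge5$.
We need two lemmas. The first is a standard property of resultants, and we include its proof.

\begin{lemma}\label{lem:simple}
Let $|J|\ge2$, let $\lambda$ be a simple real root of $R_J$, and let $F_J(\lambda,x)=0$ for a
real vector $x\ne0$. Then every complex zero of $F_J(\lambda,\cdot)$ is a multiple of $x$, and
the Jacobian of $F_J$ at $(\lambda,x)$ has rank $|J|$.
\end{lemma}

\begin{proof}
Put $f=F_J(\lambda,\cdot)$ and $B=\partial_\lambda F_J$. Let $\ell$ be the differential of $\Res$
at $f$, so that $\ell(B)=R_J'(\lambda)\ne0$. A system with two non-proportional zeros $y,z$ is a
critical point of $\Res$. Indeed, $\Res$ is zero on the linear space of systems vanishing at $y$
and on that of systems vanishing at $z$, and these two spaces together span all systems. This
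proves the first claim.

Let $(\alpha,v)$ lie in the kernel of the Jacobian. If $v\in\R x$, then $\alpha B(x)=0$, so
$\alpha=0$ because $R_J\not\equiv0$. Suppose that $v\notin\R x$. Choose forms $g,h$ of degree $d$
with $g(x+tv)=1$ and $h(x+tv)=t$ for all $t$, and let
$r_t=F_J(\lambda+t\alpha,x+tv)=O(t^2)$. The system $f+t\alpha B-g\,r_t$ vanishes at $x+tv$, so
its resultant is zero. Differentiating at $t=0$ gives $\alpha\ell(B)=0$, that is, $\alpha=0$.
Now $f-t^{-1}h\,r_t$ vanishes at both $x$ and $x+tv$, and it tends to $f$ as $t\to0$. Hence
$\ell=0$, a contradiction. So the kernel is spanned by $(0,x)$.
\end{proof}

The second lemma is the tensor version of the parity theorem of Adly
\cite[Theorem 3.2]{Adly26}, and it is likewise proved with the fixed point index.

\begin{lemma}\label{lem:odd}
If $\B$ is strictly copositive and all solutions of \eqref{eq:P} are simple, then their number
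is odd.
\end{lemma}

\begin{proof}
Let $S$ be the standard simplex, $\lambda(x)=\A x^m/\B x^m$ and $G(x)=F(\lambda(x),x)$. Then
$x^\top G(x)=0$ identically. The eigenvectors in $S$ are therefore the points with $G(x)\ge0$,
and these are the fixed points of $\Gamma(x)=\operatorname{proj}_S(x-G(x))$. The map $\Gamma$
sends a convex neighborhood of $S$ in its affine hull into $S$, so its total fixed point index
is $1$.

Let $x$ be a fixed point with support $J$. Since $G_l(x)>0$ for $l\notin J$, near $x$ the
projection onto $S$ may be replaced by the projection onto the affine hull of the face indexed by
$J$. In particular, $\Gamma$ is smooth there. Suppose that $D\Gamma(x)v=v$. Then $v$ is supported
in $J$, $\sum_lv_l=0$, and the components of $DG(x)v$ indexed by $J$ have a common value $c$.
Differentiating $x^\top G(x)=0$ gives $c=0$. Thus $(D\lambda(x)v,v_J)$ lies in the kernel of the
Jacobian of $F_J$. By simplicity, $v$ is a multiple of $x$, and so $v=0$. Every fixed point is
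therefore isolated and has index $\pm1$, which proves the lemma.
\end{proof}

We combine these lemmas with a count of two-element supports. A related graph is used for
matrices in \cite[Section 4.1]{Adly26}.

\begin{theorem}\label{thm:even}
Let $m$ be even, let $(\A,\B)$ be regular, and let $\B$ be strictly copositive. Then
\[
|\sigma(\A,\B)|\le nm^{n-1}-\frac{n^2}6 .
\]
\end{theorem}

\begin{proof}
For $2\le n\le4$ this follows from Theorem~\ref{thm:upper}, so let $n\ge5$. We claim that every
four-element set $U\subseteq N$ contains a two- or three-element set that is not full.

Suppose otherwise. For distinct $i,j\in U$, write $i\to j$ if $F_j(\mu_i,e_i)>0$. By
Lemma~\ref{lem:pair}, exactly one of $i\to j$ and $j\to i$ holds, and $i\to j$ implies
$F_i(\mu_j,e_j)<0$. There are six arrows, so some $i$ has two outgoing arrows $i\to j$ and
$i\to k$. Consider problem \eqref{eq:P} for $(\A_V,\B_V)$, where $V=\{i,j,k\}$. Its only solution
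with a one-element support is $(\mu_i,e_i)$, and this solution is simple.

Let $J\subseteq V$ and $|J|\ge2$. As $J$ is full, all roots of $R_J$ are simple and belong to
$\sigma_J$. By Lemma~\ref{lem:simple}, the subproblem has exactly $|J|d^{|J|-1}$ solutions with
support $J$, and they satisfy the rank condition. The same lemma shows that no nonzero zero of
$F_V(\lambda,\cdot)$ has a vanishing coordinate. Hence the remaining inequality is strict for the
solutions with two-element supports. The subproblem therefore has $1+6d+3d^2=3m^2-2$ solutions,
all simple. This number is even, which contradicts Lemma~\ref{lem:odd} and proves the claim.

Form a graph on $N$ whose edges are the two-element sets that are not full, together with one
two-element subset of each three-element set that is not full. By the claim, this graph has no
independent set of size four. By Tur\'an's theorem, any $r$ of its vertices span at least
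$r^2/6-r/2$ edges. Let $z$ be the number of full singletons. The corresponding vertices form a
clique, by Lemma~\ref{lem:pair}. The number of sets that are not full is at least $n-z$ plus the
number of edges. If $z\le n/2$, this is at least $n^2/6$. If $z\ge n/2$, it is at least
\[
n-z+\frac{z(z-1)}2+\frac{(n-z)^2}6-\frac{n-z}2 ,
\]
which equals $n^2/6$ at $z=n/2$ and increases for $z\ge n/2$. Now apply \eqref{eq:count}.
\end{proof}

\section{Conclusions}\label{sec:con}

For every odd order and every dimension $n\ge2$, the best constant in the bound of Ling, He and
Qi for regular pairs is $nm^{n-1}-n+1$ under their standing assumption on $\B$. It is larger by
exactly one when that assumption is dropped. For even orders and strictly copositive $\B$, the
gap to $nm^{n-1}$ grows at least quadratically in $n$, and we have not determined the maximum.
Our construction uses the freedom to choose both tensors and does not impose symmetry. It
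therefore does not give the exact maximum for symmetric pairs, or for the case where $\B$ is the
unit tensor.

\end{document}
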